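# On the Linearity of Equilibrium Strategies in Dynamic Gaussian Signaling Games over Noisy Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study finite horizon signaling games in which a sender commits to a strategy for transmitting a vector Gauss–Markov process over an additive Gaussian channel, with or without feedback, and pays for power. The costs are quadratic and may be misaligned. Linear strategies are known to be optimal in special cases where the source and the channel are matched. We show that matching is necessary in every dimension and for every finite horizon. A linear strategy that achieves the Stackelberg equilibrium among all measurable strategies must send a linear function of the receiver's prediction error and satisfy explicit water-filling conditions. These conditions are also sufficient if there is one stage, if the sender's weights on the receiver's errors are positive semidefinite, or if the water levels do not increase over time. They are not sufficient in general. In the first two cases, an optimal linear strategy remains optimal when full feedback and joint coding of independent copies are allowed. For the scalar state and bias model without feedback, with at least three stages and sufficiently cheap power, a linear equilibrium exists if and only if both processes are white.

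## I. INTRODUCTION

This paper concerns signaling games in which a *sender* observes a Gaussian process and a *receiver* acts on the sender's messages. As in strategic information transmission [1], their objectives differ. As in Bayesian persuasion [2], the sender commits to a strategy in advance, so the solution concept is the Stackelberg equilibrium. With quadratic costs and a noiseless channel, the static game has a linear solution [3], [4]. Sayin, Akyol and Başar [5] studied a dynamic game with a state and a private bias. They restricted the sender to linear strategies with added noise, described a trade-off between exploiting and revealing information, and left unrestricted strategies open. They later showed that linear strategies are optimal among all measurable ones when the channel is noiseless [6].

Much less is known when the channel is noisy. Linear strategies are optimal for a scalar source and channel [7], also with a private bias [4], and for a scalar Gauss–Markov source with feedback [8]–[10]. These results rest on a match between source and channel that lets a linear strategy attain an information-theoretic bound [11]. For vector sources, the best linear strategy usually misses that bound [12], [13]. Reference [10] notes that vector equilibria may be nonlinear and optimizes within the linear class, and [14] treats a static vector game under a commutativity assumption.

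Missing the bound does not show that a linear strategy is suboptimal. The bound allows long codes, and it may be out of reach for every strategy in the game. Nonlinear improvements are known for particular parameters, often numerically [15]. To our knowledge, it has remained open whether linear strategies can be optimal without being matched, for instance at low power or under weak correlation.

We show that they cannot. For arbitrary quadratic costs, dimensions, finite horizons and feedback patterns, an optimal linear strategy is matched (Theorem 1). The converse holds if the sender's weights on the receiver's errors are positive semidefinite, as in [10], or if the water levels do not increase (Theorem 2). This characterizes the linear equilibria of all single-stage games and of all multi-stage games with positive semidefinite weights. For the scalar model of [5] with at least three stages, arbitrarily weak channel noise rules out linear equilibria unless the state and the bias are both white (Theorem 3). For multi-stage games with indefinite weights we do not obtain a complete characterization, and Theorem 3 shows that matching alone does not suffice there.

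The necessity proof changes a linear strategy only on a remote tail event of the source. On that event, the sender emits a pulse just strong enough to be recognized. In the directions that are already being transmitted, such a pulse does at least as well as the linear strategy to leading order. Optimality forces a tie, which determines the structure of the strategy. The construction combines ideas from on-off signaling at low power [16] and from tail quantization at low rate [17]. The sufficiency proof uses a matrix version of the argument by which Verdú and Guo proved the entropy power inequality [18]. With equal water levels, the resulting bound is of the sequential rate-distortion type [9], [19].

The rest of the paper proceeds as follows. Section II formulates the game, and Section III proves that matching is necessary. Section IV gives the converse and its consequences. Section V treats the state and bias model, and Section VI concludes.

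## II. PRELIMINARIES

Consider a process in $\mathbb{R}^d$,
$$\xi_{k+1}=A_k\xi_k+w_k,\qquad k=1,\dots,n-1,$$
where $\xi_1$ and $w_k$ are zero-mean Gaussian with positive definite covariances. Write $W_k=\operatorname{Cov}(w_k)$. At stage $k$ the sender transmits $s_k\in\mathbb{R}^r$. The receiver observes
$$y_0=C\xi_1+z_0,\qquad y_k=s_k+z_k,\quad k=1,\dots,n, \tag{1}$$
where $z_k\sim\mathbb{N}(0,I)$. The vectors $\xi_1,w_k,z_k$ are mutually independent. The observation $y_0$ is side information, which is absent if $C=0$. We write $y_0^k=(y_0,\dots,y_k)$, and a prime denotes transposition.

Feedback is described by nested sets $\mathcal I_1\subseteq\dots\subseteq\mathcal I_n$ with $\mathcal I_k\subseteq\{0,\dots,k-1\}$. There is *no feedback* if they are all empty, and *full feedback* if they are all maximal. A strategy $\eta$ of the sender consists of Borel maps
$$s_k=\eta_k\big(\xi_1^k,(y_l)_{l\in\mathcal I_k},\zeta\big),\qquad \mathbb{E}\|s_k\|^2<\infty,$$
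where $\zeta$ is an independent private random vector. The strategy is *linear* if the maps are linear and $\zeta$ is standard Gaussian. Thus linear strategies may add noise, as in [5].

The receiver chooses $u_k$ as a function of $y_0^k$ to minimize $\sum_k\mathbb{E}\|U_k\xi_k-u_k\|^2$. The sender minimizes
$$\sum_{k=1}^n\mathbb{E}\{\|Q_k\xi_k-u_k\|^2+s_k'R_ks_k\},\qquad R_k\succ0 .$$
Any nonsingular channel noise covariance can be absorbed into $R_k$, so weak noise corresponds to cheap power.

The receiver's best response is $u_k=U_k\mathbb{E}\{\xi_k|y_0^k\}$. Define the errors
$$e_k^-=\xi_k-\mathbb{E}\{\xi_k|y_0^{k-1}\},\qquad e_k=\xi_k-\mathbb{E}\{\xi_k|y_0^k\}.$$
By orthogonality, the sender's cost equals a constant plus
$$J(\eta)=\sum_{k=1}^n\mathbb{E}\{e_k'V_ke_k+s_k'R_ks_k\}, \tag{2}$$
where $V_k=Q_k'Q_k-(Q_k-U_k)'(Q_k-U_k)$. We allow arbitrary symmetric *weights* $V_k$. Aligned objectives, or a known constant bias as in [10], give $V_k\succeq0$. A private bias as in [5] gives indefinite weights. We call $\eta$ *optimal*, or a *Stackelberg equilibrium*, if it minimizes (2) over all strategies.

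For a linear strategy, let $\Sigma_k$, $P_k$ and $K_k$ be the covariances of $e_k^-$, $e_k$ and $s_k$. The independent noises make $\Sigma_k$, $P_k$ and $\operatorname{Cov}(y_0^k)$ positive definite.

**Definition 1.** *A linear strategy is* matched *if there are matrices $G_k$ and levels $\lambda_k>0$ such that, with $M_n=V_n$ and*
$$\Lambda_k=M_k-\lambda_kG_k'G_k,\qquad M_{k-1}=V_{k-1}+A_{k-1}'\Lambda_kA_{k-1}, \tag{3}$$
*the following hold at every stage:*

- (M1) $s_k=G_ke_k^-$;
- (M2) $R_k-\lambda_k(I+K_k)^{-1}\succeq0$ *and* $\big(R_k-\lambda_k(I+K_k)^{-1}\big)G_k=0$;
- (M3) $Z_k:=\lambda_kP_k^{-1}-M_k\succeq0$ *and* $Z_k\Sigma_kG_k'=0$.

Condition (M2) is water-filling on the channel. Condition (M3) is reverse water-filling on the source, at the same level.

Under (M1), put $L_k=\Sigma_kG_k'(I+K_k)^{-1}=P_kG_k'$ and $F_k=I-L_kG_k=P_k\Sigma_k^{-1}$. The Kalman filter gives $K_k=G_k\Sigma_kG_k'$ and
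$$e_k=F_ke_k^--L_kz_k,\qquad P_k^{-1}=\Sigma_k^{-1}+G_k'G_k. \tag{4}$$
For every strategy we also have $e_{k+1}^-=A_ke_k+w_k$.

Together with (M1), the *equalities* in (M2) and (M3) imply
$$\Lambda_k=\lambda_k\Sigma_k^{-1}-Z_k=G_k'R_kG_k+F_k'M_kF_k. \tag{5}$$
The first identity follows from (4). For the second, drop the index. Since $ZF=Z$,
$$F'MF=\lambda\Sigma^{-1}P\Sigma^{-1}-Z=\lambda\Sigma^{-1}-\lambda G'(I+K)^{-1}G-Z,$$
and $\lambda G'(I+K)^{-1}G=G'RG$.

## III. NECESSITY OF MATCHING

Fix a linear strategy $\eta$. The sender knows $\xi_1$ and the past signals, so observing $y_l$ is equivalent to observing $z_l$. Let $\mathcal E_k$ be the linear span of the components of $\xi_1^k$, $(z_l)_{l\in\mathcal I_k}$ and $\zeta$. Any choice of signals whose components at stage $k$ lie in $\mathcal E_k$ is a linear strategy. We regard all variables of the linear play as linear functions of the primitives $\xi_1,w_k,z_k,\zeta$.

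For a random vector $X$ and a scalar random variable $\varphi$, write $X[\varphi]=\mathbb{E}\{X\varphi\}$. For $\varphi\in\mathcal E_i$ and $a\in\mathbb{R}^r$, define
$$c_i(\varphi)=\sum_{k\ge i}\big(e_k[\varphi]'V_ke_k[\varphi]+s_k[\varphi]'R_ks_k[\varphi]\big),$$
$$q_i(\varphi,a)=b'\operatorname{Cov}(y_0^i)^{-1}b,\qquad b=\big(y_0^{i-1}[\varphi],a\big).$$
The first quantity measures what a large value of $\varphi$ costs the linear strategy. The second measures how unusual the observations look if the sender instead answers that value with a pulse in the direction $a$. The next lemma compares the two responses.

**Lemma 1.** *If $\eta$ is optimal, then for all $i$, $\varphi\in\mathcal E_i$ and $a\in\mathbb{R}^r$,*
$$q_i(\varphi,a)\ge\mathbb{E}\varphi^2\quad\Longrightarrow\quad a'R_ia\ge c_i(\varphi). \tag{6}$$

*Proof.* The case $\varphi=0$ is trivial, so by homogeneity let $\mathbb{E}\varphi^2=1$. As $q_i$ is strictly convex in $a$, it suffices by continuity to treat $q:=q_i(\varphi,a)>1$.

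Fix $\gamma\in(1,q)$. For large $t$, put $p=e^{-\gamma t^2/2}$ and $\delta=p/\mathbb{P}(t\le\varphi\le t+1)$. Then $\delta\to0$ as $t\to\infty$. Let $B$ be the event that $t\le\varphi\le t+1$ and that an independent private coin with success probability $\delta$ succeeds. Thus $\mathbb{P}(B)=p$.

The strategy $\eta^t$ follows $\eta$, except that on $B$ it sends $ta$ at stage $i$ and zero afterwards. We claim that
$$J(\eta^t)=J(\eta)+pt^2\big(a'R_ia-c_i(\varphi)+o(1)\big), \tag{7}$$
which proves the lemma.

If $X$ is a linear function of the primitives, then $X-X[\varphi]\varphi$ is independent of $\varphi$ and of the coin. Given $B$, each moment of $X-tX[\varphi]$ is therefore bounded in $t$. This yields the power terms in (7). Stages before $i$ are unaffected.

Fix $k\ge i$ and write $\xi=\xi_k$. Let $y$ and $\tilde y$ be the observations up to stage $k$ under $\eta$ and $\eta^t$, so that $\tilde y=y$ off $B$. Write $e=\xi-Ny$ for the error under $\eta$. Because $V_k$ may be indefinite, we need the new error covariance itself, and an upper bound will not do. Let
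$$\chi=Ny\ \text{ off }B,\qquad \chi=\chi_B:=t\,\xi[\varphi]\ \text{ on }B.$$
Then
$$\mathbb{E}\{(\xi-\chi)(\xi-\chi)'\}=P_k-pt^2e[\varphi]e[\varphi]'+o(pt^2). \tag{8}$$

First, suppose the receiver is told whether $B$ occurred, and let $\chi_1=\mathbb{E}\{\xi|\tilde y,1_B\}$. The contribution of $B$ to $\mathbb{E}\|\chi_1-\chi\|^2$ is at most $\mathbb{E}\{1_B\|\xi-\chi_B\|^2\}=O(p)$. Off $B$, since $\mathbb{E}\{e|y\}=0$,
$$\chi_1-\chi=-\mathbb{E}\{e1_B|y\}/\mathbb{P}(B^c|y).$$
Since $\mathbb{P}(B|y)\le\delta$, the Cauchy–Schwarz inequality bounds the contribution of $B^c$ by
$$\frac{\delta}{1-\delta}\,\mathbb{E}\{1_B\|e\|^2\}=o(pt^2).$$
Hence $\mathbb{E}\|\chi_1-\chi\|^2=o(pt^2)$. The vector $\chi_1-\chi$ is a function of $(\tilde y,1_B)$, so it is orthogonal to $\xi-\chi_1$. Therefore $\operatorname{Cov}(\xi-\chi_1)$ also has the expansion (8).

Next, we show that the receiver need not be told. Let $S$ be the set of observation sequences whose part up to stage $i$ lies within distance $\sqrt t$ of $tb$. The Gaussian density and the moment bounds give
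$$\mathbb{P}(y\in S)\le e^{-qt^2/2+O(t^{3/2})}=o(p),\qquad \mathbb{P}(\tilde y\notin S\,|\,B)\to0 .$$
Let $\chi_2=\chi_B$ if $\tilde y\in S$, and $\chi_2=N\tilde y$ otherwise. Given any $y_0^i$ within $\sqrt t$ of $tb$, the vector $y$ is Gaussian with mean $O(t)$ and fixed covariance. Given $B$, the fourth moment of $\tilde y$ is $O(t^4)$. Consequently,
$$\mathbb{E}\|\chi_2-\chi\|^2\le O(t^2)\,\mathbb{P}(y\in S)+O(pt^2)\,\mathbb{P}(\tilde y\notin S|B)^{1/2}=o(pt^2).$$
The actual estimate $\hat\xi=\mathbb{E}\{\xi|\tilde y\}$ equals $\mathbb{E}\{\chi_1|\tilde y\}$, and $\chi_2$ is a function of $\tilde y$. Thus
$$\mathbb{E}\|\chi_1-\hat\xi\|^2\le\mathbb{E}\|\chi_1-\chi_2\|^2=o(pt^2).$$
Finally, $\operatorname{Cov}(\xi-\hat\xi)=\operatorname{Cov}(\xi-\chi_1)+\operatorname{Cov}(\chi_1-\hat\xi)$ has the expansion (8). This proves (7). $\square$

We can now prove the main result.

**Theorem 1.** *For arbitrary symmetric weights $V_k$ and any feedback pattern, every optimal linear strategy is matched.*

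*Proof.* We use backward induction. Suppose that (M1)–(M3) hold at all stages after $j$, so that $M_j$ is defined. We mostly drop the index $j$. Let $L$ be the gain for which
$$e=e^--L\big(y_j-\mathbb{E}\{y_j|y_0^{j-1}\}\big).$$

*Step 1: a first-order condition.* By (M1) and (4), the variables $e_k,s_k$ with $k>j$ are linear functions of $e$ and of the later noises $w_j,w_{j+1},\dots$ and $z_{j+1},z_{j+2},\dots$. If these noises are set to zero, (3) and (5) give
$$\sum_{k\ge j}e_k'V_ke_k+\sum_{k>j}s_k'R_ks_k=e'Me .$$
The later noises are independent of $\mathcal E_j$. Hence
$$c_j(\varphi)=s[\varphi]'Rs[\varphi]+e[\varphi]'Me[\varphi],\qquad\varphi\in\mathcal E_j. \tag{9}$$

Fix $\varphi\in\mathcal E_j$ and $\beta\in\mathbb{R}^r$. Add $\varepsilon\beta\varphi$ to $s_j$, and replace $z_j$ by $z_j+\varepsilon\beta\varphi$ in the formulas for all later signals. This gives another linear strategy. Its observations, and the errors of the old estimators, arise from the original ones by the same replacement. These errors have covariance $O(\varepsilon)$ with the observations, so reoptimizing the estimators changes the error covariances by $O(\varepsilon^2)$. Up to a constant and $O(\varepsilon^2)$, the new cost is therefore
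$$\mathbb{E}\{(s+\varepsilon\beta\varphi)'R(s+\varepsilon\beta\varphi)+(e-\varepsilon L\beta\varphi)'M(e-\varepsilon L\beta\varphi)\}.$$
Its derivative at $\varepsilon=0$ vanishes, which gives
$$Rs[\varphi]=L'Me[\varphi],\qquad\varphi\in\mathcal E_j. \tag{10}$$

*Step 2: the channel.* Take $\varphi=\beta's$. Then $s[\varphi]=K\beta$. Since $e$ is orthogonal to $y_j=s+z_j$, we also have $e[\varphi]=-\mathbb{E}\{ez_j'\}\beta=L\beta$. Thus (10) gives
$$RK=L'ML. \tag{11}$$
The right side is symmetric, so $R$ and $K$ commute. Let $\beta_1,\dots,\beta_r$ be a common orthonormal eigenbasis, with eigenvalues $\rho_l$ for $R$ and $\kappa_l$ for $K$. For $\varphi_l=\beta_l's$, equations (9) and (11) give
$$\mathbb{E}\varphi_l^2=\kappa_l,\qquad c_j(\varphi_l)=\rho_l\kappa_l(1+\kappa_l).$$
Since $\operatorname{Cov}(y_j)=I+K$, the Schur complement formula shows that
$$q_j(\varphi,a)\ge a'(I+K)^{-1}a, \tag{12}$$
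with equality only if $y_0^{j-1}[\varphi]=\operatorname{Cov}(y_0^{j-1},y_j)(I+K)^{-1}a$.

Let $\kappa_l>0$, and apply (6) to $\varphi_l$ and $a=\sqrt{\kappa_l(1+\kappa_m)}\,\beta_m$. We obtain $\rho_m(1+\kappa_m)\ge\rho_l(1+\kappa_l)$ for every $m$. With $\lambda=\min_m\rho_m(1+\kappa_m)>0$, this says
$$R\succeq\lambda(I+K)^{-1},\qquad R(I+K)K=\lambda K. \tag{13}$$

*Step 3: the signal.* Now take $m=l$, so that $a'Ra=c_j(\varphi_l)>0$. If (12) were strict at $a$ or at $-a$, a slightly shorter vector would violate (6). Equality therefore holds at both points. Adding the two equality conditions gives $y_0^{j-1}[\varphi_l]=0$. Thus $s$ is independent of $y_0^{j-1}$, and $e=e^--L(s+z_j)$.

Put $G=(R+RK)^{-1}L'M$. By (10) and (11), the vector $s-Ge^-$ is orthogonal to $\mathcal E_j$. It is also orthogonal to $y_0^{j-1}$. Its components lie in the span of $\mathcal E_j$ and $y_0^{j-1}$, so it vanishes. This is (M1).

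Since $K=G\Sigma G'$ and $G$ have the same range, (13) gives (M2). It also gives $L'M=R(I+K)G=\lambda G$. As $L=PG'$, we conclude that $ZL=\lambda G'-ML=0$. This is the equality in (M3).

*Step 4: the source.* Identity (5) is now available at stage $j$. Take $\varphi=\beta'\xi_j$ with $\beta\in\mathbb{R}^d$. Then $e^-[\varphi]=\Sigma\beta$, so (5) and (9) give $c_j(\varphi)=\beta'\Sigma\Lambda\Sigma\beta$. Because $y_j$ is independent of $y_0^{j-1}$,
$$q_j(\varphi,a)=\mathbb{E}\varphi^2-\beta'\Sigma\beta+a'(I+K)^{-1}a .$$
Choose $a$ along an eigenvector attaining the minimum that defines $\lambda$, scaled so that $a'(I+K)^{-1}a=\beta'\Sigma\beta$. Then (6) gives $\lambda\beta'\Sigma\beta\ge\beta'\Sigma\Lambda\Sigma\beta$. Hence $Z=\lambda\Sigma^{-1}-\Lambda\succeq0$, which completes the induction. $\square$

**Remark 1.** *By* (M1), *an optimal linear strategy adds no noise of its own. Without feedback,* (M1) *further implies*
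$$s_k=G_k\xi_k,\qquad \mathbb{E}\{s_ky_0'\}=0,\qquad \mathbb{E}\{s_ks_l'\}=0\quad(l<k). \tag{14}$$
*Indeed, $s_k-G_k\xi_k$ is a linear function of $y_0^{k-1}$ that is orthogonal to $z_0^{k-1}$. It vanishes because $\operatorname{Cov}(y_0^{k-1},z_0^{k-1})=I$. Moreover, $s_k$ is orthogonal to both $y_l$ and $z_l$ for $l<k$.*

## IV. STACKELBERG EQUILIBRIUM

To prove a converse, we must track information direction by direction, which a scalar entropy cannot do. Let $X$ be a nondegenerate Gaussian vector, let $Y$ be any random vector with mutual information $I(X;Y)<\infty$, and let $P\succ0$. Put $X_\tau=\sqrt\tau X+N_P$, where $N_P\sim\mathbb{N}(0,P)$ is independent of $(X,Y)$. Define
$$E_\tau=\mathbb{E}\{\operatorname{Cov}(X|Y,X_\tau)\},\qquad H(X|Y;P)=\int_0^\infty\Big(E_\tau-\frac{P}{1+\tau}\Big)d\tau .$$
We use the I-MMSE identity [20], applied conditionally on $Y$:
$$2I(X;X_T|Y)=\int_0^T\operatorname{tr}(P^{-1}E_\tau)\,d\tau .$$

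**Lemma 2.** *The integral defining $H$ converges, and:*

(a) $H(X|Y;P)\preceq E_0-P$.

(b) $\operatorname{tr}\big(P^{-1}H(X|Y;P)\big)=\log\det\big(P^{-1}\operatorname{Cov}(X)\big)-2I(X;Y)$.

(c) *If $w\sim\mathbb{N}(0,W)$, with $W\succ0$, is independent of $(X,Y)$, then*
$$H(AX+w|Y;APA'+W)\succeq AH(X|Y;P)A'.$$

(d) *If $Y^-$ is a function of $Y$, $\Sigma\succeq P$, $Z\succeq0$ and $Z(\Sigma-P)=0$, then*
$$\operatorname{tr}\big(ZH(X|Y;P)\big)\le\operatorname{tr}\big(ZH(X|Y^-;\Sigma)\big).$$

*Proof.* Let $\hat X=\mathbb{E}\{X|Y\}$. The estimator $\hat X+\frac{\sqrt\tau}{1+\tau}(X_\tau-\sqrt\tau\hat X)$ has error covariance $(E_0+\tau P)/(1+\tau)^2$. Hence
$$E_\tau-\frac{P}{1+\tau}\preceq\frac{E_0-P}{(1+\tau)^2}. \tag{15}$$
The chain rule gives
$$2I(X;X_T|Y)=\log\det\big(I+TP^{-1}\operatorname{Cov}(X)\big)-2I(X_T;Y).$$
By data processing and lower semicontinuity, $I(X_T;Y)\to I(X;Y)$ as $T\to\infty$. Subtracting $d\log(1+T)$ and using the I-MMSE identity, we find that the improper integral of $\operatorname{tr}(P^{-1}E_\tau)-d/(1+\tau)$ equals the right side of (b). The difference between the two sides of (15) is thus positive semidefinite with integrable trace. This proves convergence, (a) and (b).

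For (c), the noisy observation of $AX+w$ can be formed from the pair $(X_\tau,\sqrt\tau w+N_W)$, where $N_W\sim\mathbb{N}(0,W)$ is independent. Given $Y$ and this pair, the error covariance is $AE_\tau A'+W/(1+\tau)$. With less information it can only increase.

For (d), replacing $(Y,P)$ by $(Y^-,\Sigma)$ degrades both observations and so increases $E_\tau$, while $\operatorname{tr}(ZP)=\operatorname{tr}(Z\Sigma)$. $\square$

The next theorem gives two conditions under which matching is sufficient.

**Theorem 2.** *A matched strategy is optimal if $V_k\succeq0$ for all $k$, or if $\lambda_1\ge\dots\ge\lambda_n$.*

*Proof.* Let $\eta$ be matched, with covariances $\Sigma_k,P_k,K_k$. Let $\tilde\eta$ be any strategy, with observations $y_k$, error covariances $D_k^-$ and $D_k$, and signal second moments $\tilde K_k$.

The Gaussian capacity bound and the concavity of $\log\det$ give
$$2I(\xi_k;y_k|y_0^{k-1})\le\log\det(I+\tilde K_k)\le\log\det(I+K_k)+\operatorname{tr}\big((I+K_k)^{-1}(\tilde K_k-K_k)\big).$$
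By induction and data processing, each $I(\xi_k;y_0^k)$ is finite. We may therefore define
$$H_k^-=H(\xi_k|y_0^{k-1};\Sigma_k),\qquad H_k=H(\xi_k|y_0^k;P_k).$$
Given $y_0$, the vector $\xi_1$ is Gaussian with covariance $\Sigma_1$, so $H_1^-=0$.

We have $\det(I+K_k)=\det\Sigma_k/\det P_k$ and $Z_k(\Sigma_k-P_k)=0$. Using (M2), then Lemma 2(b), and then Lemma 2(d), we obtain
$$\begin{aligned}\operatorname{tr}\big(R_k(\tilde K_k-K_k)\big)&\ge\lambda_k\big(2I(\xi_k;y_k|y_0^{k-1})-\log\det(I+K_k)\big)\\&=\lambda_k\operatorname{tr}(\Sigma_k^{-1}H_k^-)-\lambda_k\operatorname{tr}(P_k^{-1}H_k)\\&\ge\operatorname{tr}(\Lambda_kH_k^-)-\operatorname{tr}(M_kH_k).\end{aligned}$$

Suppose first that every $V_k\succeq0$. Then every $\Lambda_k\succeq0$, by (3) and (5). Lemma 2(a) gives $\operatorname{tr}(V_k(D_k-P_k))\ge\operatorname{tr}(V_kH_k)$. Summing over $k$ and using (3),
$$J(\tilde\eta)-J(\eta)\ge\sum_{k=1}^{n-1}\operatorname{tr}\big(\Lambda_{k+1}(H_{k+1}^--A_kH_kA_k')\big).$$
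The right side is nonnegative by Lemma 2(c).

Suppose next that the levels do not increase. Define
$$\bar V_k=V_k+Z_k-A_k'Z_{k+1}A_k=\lambda_kP_k^{-1}-\lambda_{k+1}A_k'\Sigma_{k+1}^{-1}A_k,$$
where terms with index $n+1$ are omitted. Since $\Sigma_{k+1}\succeq A_kP_kA_k'$, we have $\bar V_k\succeq0$. The strategy $\eta$ is matched for these weights, with the same levels and with each $Z_k$ replaced by zero. By the first case, it minimizes the corresponding cost $\bar J$.

Now $D_1^-=\Sigma_1$ and $D_{k+1}^--\Sigma_{k+1}=A_k(D_k-P_k)A_k'$. Together with $Z_k(\Sigma_k-P_k)=0$, these give
$$J(\tilde\eta)-J(\eta)=\bar J(\tilde\eta)-\bar J(\eta)+\sum_{k=1}^n\operatorname{tr}\big(Z_k(D_k^--D_k)\big)\ge0 .\qquad\square$$

The *$m$-fold game* consists of $m$ independent copies played in parallel, with the costs added. The sender may encode the copies jointly.

**Corollary 1.** *Suppose that $n=1$, or that $V_k\succeq0$ for all $k$. For a linear strategy $\eta$, the following are equivalent:*

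(i) *$\eta$ is optimal;*

(ii) *$\eta$ is matched;*

(iii) *for every $m$, playing $\eta$ separately in each copy is optimal in the $m$-fold game with full feedback.*

*Proof.* Theorem 1 shows that (i) implies (ii). A product of copies of a matched strategy is matched, so Theorem 2 shows that (ii) implies (iii). Taking $m=1$ in (iii) gives (i). $\square$

For one stage, the criterion depends only on two lists of eigenvalues.

**Corollary 2.** *Let $n=1$ and $C=0$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma_1^{1/2}V_1\Sigma_1^{1/2}$, and let $\rho_1\le\dots\le\rho_r$ be those of $R_1$. A linear equilibrium exists if, and only if, there are $\lambda>0$ and $\ell\ge0$ such that*
$$\#\{l:\mu_l>\lambda\}=\#\{l:\rho_l<\lambda\}=\ell,\qquad \mu_l\rho_l=\lambda^2\quad(l\le\ell).$$

*Proof.* Change coordinates so that $\Sigma_1=I$. Then $G'G$ and $K=GG'$ have the same nonzero eigenvalues $\kappa_1\ge\dots\ge\kappa_\ell$. For a matched strategy, (M3) shows that the eigenvalues of $V_1$ above $\lambda$ are exactly $\lambda(1+\kappa_l)$. Likewise, (M2) shows that those of $R_1$ below $\lambda$ are exactly $\lambda/(1+\kappa_l)$.

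Conversely, let $f_l$ and $\beta_l$ be orthonormal eigenvectors of $V_1$ and $R_1$. Then $G=\sum_{l\le\ell}\sqrt{\mu_l/\lambda-1}\,\beta_lf_l'$ is matched. The claim follows from Corollary 1. $\square$

**Remark 2.** *With side information, restricting to linear strategies can misplace the threshold for communication by an arbitrarily large factor. Let $n=d=r=1$, $V_1=\operatorname{Var}(\xi_1)=1$ and $R_1=\rho$, without feedback. Added noise does not help, and a linear gain $\alpha$ costs $(\Sigma_1^{-1}+\alpha^2)^{-1}+\rho\alpha^2$. Silence is thus the best linear strategy exactly when $\rho\ge\Sigma_1^2$. By Corollary 1, it is optimal exactly when $\rho\ge\Sigma_1$.*

The characterization also holds when power is constrained instead of priced.

**Proposition 1.** *Suppose that $n=1$ or that all $V_k\succeq0$, and that each $V_k$ has a positive eigenvalue. A linear strategy minimizes $\sum_k\mathbb{E}\{e_k'V_ke_k\}$ subject to $\mathbb{E}\{s_k'R_ks_k\}\le1$ for all $k$ if, and only if, all constraints are tight and it is matched for the prices $\alpha_kR_k$, for some $\alpha_k>0$.*

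*Proof.* Sufficiency follows from Theorem 2. For necessity, parametrize each $s_k$ by its coefficients in a basis of $\mathcal E_k$. The constraints then involve disjoint variables, and they have nonzero gradients when tight. Hence there are multipliers $\alpha_k\ge0$, zero at slack constraints, for which the Lagrangian is stationary among linear strategies. This is all that Step 1 of Theorem 1 uses.

It remains to establish (6) for the Lagrangian and to show that $\alpha_k>0$. The strategy $\eta^t$ changes each power by $O(pt^2)$. Restore each tight constraint by multiplying its signal, as a function of the primitives and the coin, by $1+O(pt^2)$. Slack constraints remain satisfied for large $t$.

The result is the construction of Lemma 1 applied to gains and a vector $a$ that have moved by $O(pt^2)$. The estimates in that lemma are locally uniform in the gains and in $a$, because $q>\gamma$ is strict. By stationarity, the rescaling contributes only $o(pt^2)$, so (7) holds for the Lagrangian. The tight powers are unchanged, so the objective changes by the same amount. Optimality now gives (6).

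If $\alpha_i=0$, then (6) with large $a$ gives $c_i(\varphi)\le0$ for all $\varphi\in\mathcal E_i$. But $c_i(\beta'\xi_i)\ge\beta'P_iV_iP_i\beta>0$ for a suitable $\beta$. Hence every $\alpha_i$ is positive, and the proof of Theorem 1 applies. $\square$

**Remark 3.** *Take $V_k=I$, which is zero-delay transmission under mean squared error. Proposition 1 shows that no linear encoder is optimal, at any positive power limits, in each of the following cases:*

- *$d=1$, $n\ge2$ and $A_1\ne0$, without feedback;*
- *$d=n=1$ and $C\ne0$, with the side information unknown to the sender;*
- *$n=1$ and $r>d$, with $R_1$ a multiple of the identity.*

*The first two contradict* (14). *In the third,* (M2) *would make the nonzero singular matrix $K_1$ a multiple of the identity.*

## V. THE STATE AND BIAS MODEL

We now return to the scalar model of [5] and add a scalar noisy channel, with $C=0$ and $R_k=\rho_k$. The state $x_k$ and the bias $\theta_k$ are independent stationary autoregressions. Their coefficients are $a_x,a_\theta\in(-1,1)$ and their variances are $\sigma_x^2,\sigma_\theta^2>0$. The receiver tracks $x_k$, while the sender wants $u_k$ to track $x_k+\theta_k$.

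With $\xi_k=(x_k/\sigma_x,\theta_k/\sigma_\theta)'$, we have $\operatorname{Cov}(\xi_k)=I$, $A=\operatorname{diag}(a_x,a_\theta)$, $W=I-A^2$ and
$$V=\begin{bmatrix}\sigma_x^2&\sigma_x\sigma_\theta\\ \sigma_x\sigma_\theta&0\end{bmatrix}=\nu_+gg'-\nu_-hh'.$$
Here $g$ and $h$ are orthonormal, $\nu_\pm>0$ and $\nu_+-\nu_-=\sigma_x^2$. Put $\bar a=\max(|a_x|,|a_\theta|)$.

**Theorem 3.** *In this model:*

(i) *If $a_x=a_\theta$ and there is full feedback, a linear equilibrium exists for all prices.*

(ii) *Suppose that there is no feedback, $n\ge3$, and $\rho_k<\sigma_x^2(1-\bar a^2)$ for all $k$. Then a linear equilibrium exists if, and only if, $a_x=a_\theta=0$.*

(iii) *Suppose that $n=2$, $a_x\neq0$, $a_xa_\theta\le0$ and $\rho_2\ge\nu_+$. For all sufficiently small $\rho_1$, with or without feedback, a matched strategy exists but no linear strategy is optimal.*

*Proof.* (i) The processes $g'\xi_k$ and $h'\xi_k$ are independent. We have
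$$\mathbb{E}\{e_k'Ve_k\}\ge\nu_+\mathbb{E}(g'e_k)^2-\nu_-,$$
with equality when the sender ignores $h'\xi$. It therefore suffices to solve the scalar game for $g'\xi$ with weight $\nu_+$, treating $h'\xi$ as private randomness. Linearity in that game is known [8], [10], and we recover it from Theorem 2.

Minimize $\sum_k(\nu_+P_k+\rho_kK_k)$ over $K_k\ge0$, where $\Sigma_1=1$, $P_k=\Sigma_k/(1+K_k)$ and $\Sigma_{k+1}=a_x^2P_k+1-a_x^2$. A minimum exists. The partial derivative in $K_k$ is $\rho_k-m_kP_k/(1+K_k)$, where
$$m_n=\nu_+,\qquad m_k=\nu_++a_x^2m_{k+1}/(1+K_{k+1}).$$
Put $\lambda_k=\rho_k(1+K_k)$ and $G_k^2=K_k/\Sigma_k$. At the minimum, $m_k\le\lambda_k/P_k$, with equality if $K_k>0$. It follows that $m_k-\lambda_kG_k^2=m_k/(1+K_k)$, and hence that $m_k=M_k$. The strategy $s_k=G_ke_k^-$ is thus matched, and so optimal.

(ii) If $a_x=a_\theta=0$, the strategy in (i) does not use feedback and is optimal. Otherwise, suppose that a linear strategy is optimal. It is matched by Theorem 1, and (14) gives
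$$\Sigma_kG_k'=G_k',\qquad G_kA^{k-l}G_l'=0\quad(l<k). \tag{16}$$
By (M3) and (5), $\Lambda_kG_k'=\lambda_kG_k'$ and $M_kG_k'=\lambda_k(1+K_k)G_k'$. Unrolling (3),
$$M_k=\sum_{l=0}^{n-k}A^lVA^l-\sum_{l>k}\lambda_lA^{l-k}G_l'G_lA^{l-k}.$$
The second sum annihilates $G_k'$ by (16). A nonzero $G_k'$ is therefore an eigenvector of the first sum, with a positive eigenvalue. That sum has a positive off-diagonal entry and a zero lower right entry. Hence the two entries of $G_k$ are nonzero and have the same sign. Since $A^2$ is nonnegative, diagonal and nonzero, (16) shows that $G_n$ and $G_{n-2}$ cannot both be nonzero.

We now show that both are nonzero. If $G_k=0$, then (M2), (M3) and $\Sigma_k\succeq(1-\bar a^2)I$ give
$$M_k\preceq\rho_k\Sigma_k^{-1}\prec\sigma_x^2I. \tag{17}$$
This fails for $M_n=V$. So $G_n$ is a nonzero multiple of $g'$, and $\Lambda_n=\lambda_ngg'-\nu_-hh'$. By (16), $G_{n-1}Ag=0$. Therefore
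$$\begin{aligned}g'M_{n-2}g&=\nu_++(Ag)'V(Ag)+(A^2g)'\Lambda_n(A^2g)\\&\ge\nu_+-\nu_-\big[(h'Ag)^2+(h'A^2g)^2\big].\end{aligned}$$
We have $|h'A^lg|\le|a_x^l-a_\theta^l|/2$. With $v=|a_x+a_\theta|\in[0,2)$, we also have $|a_x-a_\theta|\le2-v$. The bracket is thus at most
$$\tfrac14(2-v)^2(1+v^2)=1-\tfrac v4\big(2+(2-v)(1-v)^2\big)\le1 .$$
Hence $g'M_{n-2}g\ge\sigma_x^2$, and (17) fails at stage $n-2$ too. This is a contradiction.

(iii) Every matched strategy has $G_2=0$. Otherwise (M2) would give $\lambda_2>\rho_2\ge\nu_+$, so that $Z_2\succ0$ because $P_2\preceq I$, contradicting (M3). Conversely, $G_2=0$ satisfies the conditions at stage 2 with $\lambda_2=\rho_2$.

Thus $M_1=V+AVA$. This matrix has one positive eigenvalue $\mu$ and one negative eigenvalue. Let $f$ be a unit eigenvector for the negative one. Its entries are nonzero and have opposite signs, so
$$\Delta:=f'AVAf=\sigma_x^2a_x^2f_1^2+2\sigma_x\sigma_\theta a_xa_\theta f_1f_2>0 .$$
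For $\rho_1<\mu$, the conditions at stage 1 hold exactly when $G_1f=0$ and $1+K_1=\sqrt{\mu/\rho_1}$. Hence a matched strategy exists and is unique up to sign. By Theorem 1, it suffices to improve on it.

Take $\varphi=f'\xi_1$ and $a^2>1+K_1$, so that $q_1(\varphi,a)>1$. Repeat the construction of Lemma 1 with the symmetric condition $t\le|\varphi|\le t+1$, adjusting the coin so that $\mathbb{P}(B)=p$. On $B$, send $ta$ at stage 1 and $\sqrt t\operatorname{sgn}\varphi$ at stage 2. We have $s_1[\varphi]=0$, $e_1[\varphi]=\xi_1[\varphi]=f$ and $e_2[\varphi]=Af$.

At stage 1, use $\chi_B=0$. By symmetry and independence, this equals $\chi_1$ on $B$. The left side of (8) is now $P_1+o(pt^2)$, because $e_1[\varphi]=\xi_1[\varphi]$.

At stage 2, use $\chi_B=t\operatorname{sgn}(\tilde y_2)Af$. Given $B$, the sign is received correctly with probability tending to one. Hence $\mathbb{E}\{1_B\|\xi_2-\chi_B\|^2\}=o(pt^2)$, and (8) holds as written.

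In both cases $\chi_B$ is a function of the observations, has size $O(t)$, and satisfies $\mathbb{E}\{1_B\|\chi_1-\chi_B\|^2\}=o(pt^2)$. The rest of the proof of Lemma 1 uses nothing else about it. The cost therefore changes by
$$pt^2\big(\rho_1a^2-\Delta+o(1)\big).$$
Since $\rho_1(1+K_1)=\sqrt{\mu\rho_1}$, this is negative for a suitable $a$ and large $t$ whenever $\rho_1<\min(\mu,\Delta^2/\mu)$. $\square$

**Remark 4.** *Part* (iii) *shows how a nonlinear sender can evade the trade-off described in* [5]. *The sender wants to hide $\varphi$ at the first stage and reveal it at the second, when power is expensive. The cheap first transmission conveys the magnitude of $\varphi$, which leaves the receiver's estimate near zero. The second transmission needs to convey only the sign.*

## V. CONCLUSIONS

We have shown that, in finite horizon Gaussian signaling games over noisy channels with priced power, a linear Stackelberg equilibrium must match the source to the channel at every stage. For single-stage games, and for multi-stage games with positive semidefinite weights, this condition is exact. In those games, a linear strategy that can be improved by feedback or by joint coding can already be improved without either.

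Two questions remain open. The improvements constructed here occur on rare events and may be very small, so the size of the gap between linear and optimal costs is not determined. Also, for indefinite weights and levels that increase at some stage, delayed revelation imposes conditions beyond matching, and we do not have a complete list of them.
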